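\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\rate}{\operatorname{rate}}

\title{How Many Abstention Costs Can Be Hard?\\
Sharp Rates for Active Learning outside Exceptional Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the minimax rates for active classification with abstention can be improved when the distribution is held fixed and the abstention cost varies. The regression function is $\beta$-H\"older on $[0,1]^D$, with $\beta>0$ and $D\ge2$, and we make no margin or density assumption. For every $s\in(0,1]$, a single algorithm with $n$ label queries has excess risk $\tilde{\mathcal O}(n^{-r(s)})$, where
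\[
r(s)=\frac{\beta(1+s)}{2\beta+D-\min\{1,\beta s\}},
\]
at all costs outside a set of zero $s$-dimensional Hausdorff measure. Our main result is the matching lower bound. Against any algorithm, one distribution forces this rate, for all large $n$, on a set of costs of positive $s$-dimensional measure. We also find the sharp exponent under a margin assumption. It follows that the known minimax exponent can be beaten outside a zero-dimensional set of costs. Finally, we show that bounded-rate abstention behaves differently: one distribution can force the slowest rate $n^{-\beta/(2\beta+D)-o(1)}$ at almost every abstention budget.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We study active learning of a binary classifier that may decline to predict, for instance by referring a case to a specialist. In the \emph{fixed-cost} setting each abstention costs $\lambda\in(0,1/2)$. In the \emph{bounded-rate} setting abstention is free, but is allowed on at most a fraction $\delta$ of the inputs. \citet{SGJ} analyzed both settings for a regression function on $[0,1]^D$ with H\"older exponent $\beta\le1$ and margin exponent $\alpha$. In both they obtained, up to logarithmic factors, the minimax rate
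\begin{equation}
\label{eq:minimax}
n^{-\beta(1+\alpha)/(2\beta+D)}.
\end{equation}
Their upper bounds improve when an instance-dependent quantity, the near-$\lambda$ dimension, is smaller than $D$.

The hard distributions behind \eqref{eq:minimax} are built after $\lambda$ and $n$ have been fixed, and their regression functions stay close to $\lambda$ on a constant fraction of the cube. But the cost is chosen by the user, and a single distribution poses a whole continuum of problems, one for each cost. A function cannot stay close to all levels at once. We therefore ask how many costs can be hard on the same distribution, and how hard they can be. We ask the same question about the budget $\delta$.

\textbf{Prior Work:} The optimal abstaining rules go back to \citet{Chow}, and plug-in versions were analyzed in the passive case by \citet{HW} and \citet{DH}. Rates for nonparametric active classification without abstention were obtained by \citet{CN}, \citet{Minsker} and \citet{LCK}. The last of these papers proves \eqref{eq:minimax} for all $\beta>0$ and unrestricted marginals. Under a strong density assumption, it replaces $D$ in the upper bound by $(D-\alpha\min\{1,\beta\})_+$. \citet{KYZ} showed that this gain depends on the exact form of the margin condition. \citet{PZ} and \citet{ZN} use abstention to save labels without a margin condition, but their benchmark is a classifier that does not abstain. All these results treat one threshold at a time.

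The size of the set of levels at which a function has a large level set is a classical subject in analysis. \citet{ES} give sharp Hausdorff dimension bounds for $\beta<1$, and \citet{OA} do so for $C^k$ functions of one variable. \citet{HKK} and \citet{FKR}, building on \citet{Yomdin}, bound the Hausdorff measure of the critical part of the level sets of smoother functions. The exponent $D-\beta s$ below already appears in this literature. These works involve no learning problem, and a large level set need not be hard to learn.

\textbf{Contributions:} For $s\in[0,1]$ and $\alpha\ge0$, put
\begin{equation}
\label{eq:exponents}
D_s=D-\min\{1,\beta s\},\qquad r(s,\alpha)=\frac{\beta(1+\alpha)}{2\beta+D_s},\qquad r(s)=r(s,s).
\end{equation}
The exponent in \eqref{eq:minimax} is $r(0,\alpha)$. In Section~\ref{sec:algorithm} we show that, outside a set of costs of zero $s$-dimensional measure, the exponent $r(s)$ is attainable with no margin assumption, and $r(s,\alpha)$ is attainable with one. In Section~\ref{sec:lower} we prove that $r(s)$, and $r(s,\alpha)$ for $\alpha\ge s$, are optimal even when the marginal is known. In particular, the best exponent that can be guaranteed at Lebesgue-almost every cost is
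\[
r(1)=\frac{2\beta}{2\beta+D-\min\{1,\beta\}}.
\]
For the bounded-rate setting, we show that the best exponent at almost every budget is $r(\alpha)$ under margin exponent $\alpha\in[0,1]$. With no margin assumption it is $r(0)=\beta/(2\beta+D)$, which is less than half of $r(1)$.

\section{Preliminaries}
\label{sec:prelim}

Let $\X=[0,1]^D$ with $D\ge2$. A distribution on $\X\times\{0,1\}$ is given by its marginal $P_X$, which may be any Borel probability measure, and its regression function $\eta(x)=\pr(Y=1\mid X=x)$. We write $q=\min\{\eta,1-\eta\}$. A classifier $g$ assigns to each $x$ the probabilities $g_0(x)$, $g_1(x)$ and $g_\Delta(x)$ of predicting $0$, predicting $1$ and abstaining. Its error and its abstention rate are
\[
R(g)=\int\big(\eta g_0+(1-\eta)g_1\big)\,dP_X,\qquad a(g)=\int g_\Delta\,dP_X .
\]
The two abstention models are as follows.
\begin{itemize}[leftmargin=*]
\item \textbf{Fixed Cost.} The three actions cost $\eta(x)$, $1-\eta(x)$ and $\lambda$ at $x$. The excess risk is
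\[
\cE_\lambda(g)=R(g)+\lambda a(g)-\int\min\{q,\lambda\}\,dP_X .
\]
We use the same notation when $\lambda\in\{0,1/2\}$.
\item \textbf{Bounded-Rate.} A classifier is \emph{feasible} for $\delta\in(0,1)$ if $a(g)\le\delta$. Let $\lambda_\delta=\min\{\lambda:P_X(q>\lambda)\le\delta\}$. By randomizing on $\{q=\lambda_\delta\}$ we obtain a rule $g^*_\delta$ with $\cE_{\lambda_\delta}(g_\delta^*)=0$ and $a(g_\delta^*)=\delta$. Every $g$ then satisfies
\begin{equation}
\label{eq:lagrange}
R(g)-R(g_\delta^*)=\cE_{\lambda_\delta}(g)+\lambda_\delta\big(\delta-a(g)\big),
\end{equation}
so $g^*_\delta$ has the least error among feasible rules.
\end{itemize}

\paragraph{Active learning models:}
Our upper bounds are for \emph{membership queries}: the learner adaptively picks at most $n$ points $x\in\X$ and receives a fresh $\mathrm{Bernoulli}(\eta(x))$ label for each. In our lower bounds the learner is also told $P_X$. It can then simulate a pool or a stream, so these bounds cover the \emph{pool-based} and \emph{stream-based} models as well. A learner is \emph{passive} if its $n$ points are independent draws from $P_X$. An algorithm receives $n$ and $\lambda$ (or $\delta$) as inputs. It may be randomized, and it is jointly Borel measurable in its inputs, randomness and data.

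\subsection{Definitions and Assumptions}

\begin{definition}
For $s\in(0,1]$, the Hausdorff content $\cH^s_\infty(F)$ of $F\subset\mathbb R$ is the infimum of $\sum_i|I_i|^s$ over countable covers of $F$ by intervals. A finite Borel measure $\nu$ on $\mathbb R$ is \emph{$s$-Frostman} if $\nu(I)\le|I|^s$ for every interval $I$.
\end{definition}

The content has the same null sets as the Hausdorff measure $\cH^s$, and for $s=1$ it is Lebesgue outer measure. A set charged by an $s$-Frostman measure has positive content. We write $\dim_H$ for Hausdorff dimension.

\paragraph{Assumptions:}
\begin{description}
\item[(H\"O)] For given $\beta,L>0$ and $d=\lceil\beta\rceil-1$, the function $\eta$ is of class $C^d$, and its partial derivatives of order $d$ are H\"older continuous with exponent $\beta-d$ and constant $L$.
\item[(MA)] The margin assumption holds \emph{at $\lambda$}, with exponent $\alpha\ge0$ and constant $C_0\ge1$, if $P_X(|q-\lambda|\le t)\le C_0t^\alpha$ for all $t>0$.
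\end{description}
We assume (H\"O) throughout, and (MA) only where stated. Since $|q-\lambda|=\min\{|\eta-\lambda|,|\eta-(1-\lambda)|\}$, (MA) agrees with the condition of \citet{SGJ} up to a factor $2$ in $C_0$. The letters $c,C$ denote positive constants that depend only on $D,\beta,L,s,\alpha$.

\section{Active Learning Algorithm}
\label{sec:algorithm}

The upper bounds are attained by a refine-and-discard scheme of the kind used by \citet{Minsker}, \citet{LCK}, \citet{SGJ} and \citet{BCG}. We spell out a version that covers both settings and every $\beta>0$. It uses $\beta$ and $L$, but neither $s$ nor $\alpha$.

\paragraph{Outline of Algorithm 1.}
Round $k$ works with a set $\cQ_k$ of \emph{active} cells from the partition of $\X$ into dyadic cubes of side $2^{-k}$. It estimates $\eta$ on these cells to accuracy $\epsilon_k=c_*2^{-k\beta}$, where the constant $c_*\ge1$ is fixed in Appendix~\ref{app:upper}. Cells that are clearly away from the threshold are \emph{frozen}, and the others are split.

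\paragraph{Steps of Algorithm 1.}
Fix a finite set of nodes in $\X$ on which interpolation by polynomials of degree at most $d$ is uniquely solvable. Start with $\cQ_0=\{\X\}$, and repeat the following for $k=0,1,\dots$
\begin{enumerate}[leftmargin=*]
\item If $\cQ_k$ is empty, or if too few labels remain for Step~2, return $\hat g=\hat g_{k-1}$. Here $\hat g_{-1}$ always predicts $0$.
\item In each active cell, query each rescaled node $m_k=\lceil2^{2k\beta+1}\log n\rceil$ times, and let $\hat\eta_k$ be the polynomial interpolating the averages. Outside the active cells put $\hat\eta_k=\hat\eta_{k-1}$. Set $\hat q_k=\min\{\hat\eta_k,1-\hat\eta_k\}$.
\item Choose a threshold $\hat\lambda_k$ and a number $p_k\in[0,1]$, as described below for each setting. The rule $\hat g_k$ abstains on $\{\hat q_k>\hat\lambda_k\}$, and with probability $p_k$ on $\{\hat q_k=\hat\lambda_k\}$. When it does not abstain, it predicts $1$ if and only if $\hat\eta_k\ge1/2$.
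\item Freeze every active cell on which $|\hat q_k-\hat\lambda_k|>4\epsilon_k$ everywhere. Let $\cQ_{k+1}$ consist of the $2^D$ children of each remaining active cell.
\end{enumerate}

The number of labels used is governed by $N_k(\lambda)$, the number of closed dyadic cubes of side $2^{-k}$ that meet $\{|q-\lambda|\le7\epsilon_k\}$. At a given $\lambda$ this can be $2^{kD}$. The next result, proved in Appendix~\ref{app:count}, shows that it is much smaller on average.

\begin{proposition}
\label{prop:count}
For every $s\in(0,1]$, every $s$-Frostman measure $\nu$ and every $k\ge0$,
\[
\int N_k(\lambda)\,d\nu(\lambda)\le C(k+1)2^{kD_s}.
\]
\end{proposition}

\begin{remark}
For $\beta\le1$ this is a standard count, because $\eta$ maps each cube into an interval of length $C2^{-k\beta}$; compare the proof of Theorem~1.4 in \citet{ES}. The count shows that the near-$\lambda$ dimension of \citet{SGJ} is at most $D-\beta s$ for $\cH^s$-almost every $\lambda$. For $\beta>1$ the same argument gives only the exponent $D-s$. To reach $D_s$ we use a cancellation between neighbouring cubes at every scale.
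\end{remark}

\subsection{Abstention with a fixed cost}

In this setting Step~3 takes $\hat\lambda_k=\lambda$ and $p_k=0$.

\begin{theorem}
\label{thm:fixed}
Fix a distribution satisfying (H\"O), and let $s\in(0,1]$. For every $A\ge1$ there is a set $\mathcal B_A$ with $\cH^s_\infty(\mathcal B_A)\le C/A$ such that the following holds. For every cost $\lambda\notin\mathcal B_A$ and every $n\ge2$, with probability at least $1-1/n$,
\[
\cE_\lambda(\hat g)\le CA\Big(\frac{A\log^4n}{n}\Big)^{r(s)} .
\]
If (MA) holds at $\lambda$, then on the same event $\cE_\lambda(\hat g)\le CC_0(A\log^4n/n)^{r(s,\alpha)}$. In particular, $\cH^s$-almost every cost satisfies these bounds for some finite $A$.
\end{theorem}

\subsection{Bounded-rate abstention with unlabelled samples}

Here $P_X$ is unknown and $n>1/\delta$. Step~3 draws $\lceil8n^2\log n\rceil$ fresh unlabelled points. It chooses $\hat\lambda_k$ and $p_k$ so that the abstention rate of $\hat g_k$ under their empirical measure is $\delta-1/(2n)$.

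\begin{theorem}
\label{thm:budget}
Fix a distribution satisfying (H\"O), and let $\alpha\in[0,1]$. For Lebesgue-almost every $\delta$ such that (MA) holds at $\lambda_\delta$ with exponent $\alpha$, the following is true for all large $n$. With probability at least $1-1/n$, the classifier $\hat g$ is feasible and
\[
R(\hat g)-R(g^*_\delta)=\mathcal O\big((\log^4n/n)^{r(\alpha)}\big).
\]
The hidden constant may depend on $\delta$ and on the distribution.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:upper}. We also show there that (MA) with $\alpha>1$ can hold at $\lambda_\delta$ only for a null set of budgets, so the restriction $\alpha\le1$ loses nothing.

\section{Lower Bounds}
\label{sec:lower}

We now show that none of these exponents can be improved. The distribution must be hard at every sample size. As in the individual lower bounds of \citet{AGK}, we arrange this by giving each scale its own region of $\X$. It must also be hard at uncountably many costs, and its marginal must reveal nothing. For this we let the costs range over a Cantor set, and in the $j$-th region we hide the $j$-th Cantor digit of $\eta$ behind random signs. When $\beta s<1$, the underlying profile is a smooth function that is critical on a Cantor set, in the tradition of \citet{Whitney}. When $\beta s\ge1$, it is linear, as in \citet{CN} and \citet{LCK}.

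Given $s\in[0,1]$ and $\alpha\ge s$, Appendix~\ref{app:construction} constructs a marginal $P_X$, regression functions $\eta_\sigma$ indexed by sequences of signs, and a probability measure $\mu$ on a compact set $K\subset(0,1/2)$. We first record their properties.

\begin{lemma}
\label{lem:family}
The following hold for every $\sigma$.
\begin{enumerate}[label=(\roman*)]
\item The function $\eta_\sigma$ satisfies (H\"O) and takes values in $[1/8,3/8]$.
\item For every interval $I$, $\mu(I)\le C|I|^s$.
\item At every $\lambda\in K$, (MA) holds with exponent $\alpha$ and constant $C$.
\item If $\alpha=s$, then $\eta_\sigma(X)$ has law $\mu$.
\end{enumerate}
\end{lemma}

For a suitable constant $C$, put $\tau_n=(\log n)^C$ if $s>0$, and $\tau_n=\exp(C\sqrt{\log n}\,\log\log n)$ if $s=0$. In both cases $\tau_n=n^{o(1)}$. The following is our main result; the proof is in Appendix~\ref{app:lower}.

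\begin{theorem}
\label{thm:lower}
Let $s\in[0,1]$ and $\alpha\ge s$. For every fixed-cost algorithm there is a single $\sigma$ such that, on the distribution $(P_X,\eta_\sigma)$, for $\mu$-almost every $\lambda$ and all $n\ge n_0(\lambda)$,
\begin{equation}
\label{eq:lower}
\pr\Big(\cE_\lambda(\hat g)\ge n^{-r(s,\alpha)}/\tau_n\Big)\ge1-\frac1n .
\end{equation}
If $\beta s<1$ and the algorithm is passive, the same holds with $r(s,\alpha)$ replaced by $\beta(1+\alpha)/(2\beta+D_s+\alpha\beta)$.
\end{theorem}

For $s>0$, Lemma~\ref{lem:family}(ii) shows that the costs in \eqref{eq:lower} form a set of positive $\cH^s$ measure. For $s=1$ they have positive Lebesgue measure.

The two bounds combine into an exact formula. Given an algorithm $\mathcal A$ and a distribution $P$, let $\rate(\lambda)$ be the supremum of all $r$ such that $n^r\cE_\lambda(\hat g)\to0$ in probability.

\begin{corollary}
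\label{cor:spectrum}
With the supremum taken over all $P$ satisfying (H\"O), we have for every $s\in[0,1]$
\[
\inf_{\mathcal A}\ \sup_P\ \dim_H\{\lambda:\rate(\lambda)\le r(s)\}=s .
\]
If $\beta s<1$ and $\alpha\ge s$, the same identity holds for the set of costs at which (MA) holds with exponent $\alpha$ and $\rate(\lambda)\le r(s,\alpha)$. Algorithm~1 attains all these infima.
\end{corollary}

Taking $s=0$ in the second statement shows that, on any distribution, Algorithm~1 beats \eqref{eq:minimax} by a power of $n$ at all costs satisfying (MA), apart from a set of dimension zero.

By Lemma~\ref{lem:family}(iv), a uniformly chosen budget selects a threshold with law $\mu$. This yields the bounded-rate lower bound.

\begin{corollary}
\label{cor:budget}
Let $s=\alpha\in[0,1]$. For every bounded-rate algorithm there is a single distribution satisfying (H\"O), and satisfying (MA) with exponent $\alpha$ at every $\lambda_\delta$, with the following property. For Lebesgue-almost every $\delta\in(0,1)$ and all large $n$, with probability at least $1-1/n$, either $\hat g$ is infeasible or
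\[
R(\hat g)-R(g_\delta^*)\ge n^{-r(\alpha)}/\tau_n .
\]
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:corollaries}.

\section{Discussion}

\paragraph{Fixed cost versus bounded rate.}
The two settings share the minimax rate \eqref{eq:minimax}, but they select thresholds differently. A typical cost avoids the levels at which the law of $q(X)$ is singular. A typical budget draws its threshold from that very law. For example, let $\eta$ be Lipschitz and $D=3$. The minimax rate is $n^{-1/5}$ with no margin assumption, and $n^{-2/5}$ with $\alpha=1$. With no margin assumption, the sharp rate is $n^{-1/2}$ at almost every cost, while it remains $n^{-1/5}$ at almost every budget. Both behaviours occur on the same distribution, since Theorem~\ref{thm:fixed} applies to the one in Corollary~\ref{cor:budget}.

\paragraph{Density and detectability assumptions.}
The exponent $r(1)$ is the one that \citet{LCK} obtain from strong density and $\alpha=1$. At almost every cost, neither assumption is needed. For $\beta>1$ and $0<\alpha<1$, the exponent $r(\alpha)$ of Theorem~\ref{thm:budget} is strictly larger than their strong-density exponent, because $\min\{1,\alpha\beta\}>\alpha$. To get below the ambient dimension with unknown $P_X$, \citet{SGJ} use a detectability assumption. At almost every budget, the differentiability of the monotone map $\delta\mapsto\lambda_\delta$ takes its place.

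\paragraph{Active versus passive learning.}
For $\beta<1$ and $s=\alpha=1$, Theorem~\ref{thm:lower} limits passive learners to the exponent $2\beta/(2\beta+D)$ on a set of costs of positive measure. Algorithm~1 attains $2\beta/(\beta+D)$ at almost every cost. The gain from active learning therefore persists when exceptional costs are discarded.

\section{Conclusions and Future Work}

We found the optimal exponent for fixed-cost abstention outside exceptional sets of every dimension, and for bounded-rate abstention at almost every budget. The bounds match up to logarithmic factors for $s>0$, and up to $n^{o(1)}$ for $s=0$. We have not determined these factors. Our upper bounds use membership queries and known smoothness, and it would be useful to have adaptive and pool-based versions for all $\beta$. We also leave open the sharp passive exponent when $\beta s\ge1$.

\appendix

\section{Proof of Proposition~\ref{prop:count}}
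\label{app:count}

Let $\Phi(t)=\nu((-\infty,t])$. This function is nondecreasing, and $|\Phi(t)-\Phi(t')|\le|t-t'|^s$. Fix $k$. In this appendix all cubes are closed, and a dyadic cube of \emph{level} $j$ has side $2^{-j}$. For a dyadic cube $E$ of level $j\le k$ and a continuous function $f$ on $E$, define
\[
V_E(f)=\sum_{Q\subset E}\Big(\Phi\big(\max_Qf\big)-\Phi\big(\min_Qf\big)\Big),
\]
where $Q$ ranges over the cubes of level $k$.

We use the following consequence of the main theorem of \citet{Wongkew}. If $F$ is the zero set in $[0,1]^D$ of a nonzero polynomial of degree at most $d$, then for $\rho\le\sqrt D$ the $\rho$-neighbourhood of $F$ has volume at most $C(d,D)\rho$. Hence, if a cube is divided into $m^D$ equal subcubes, the zero set of such a polynomial meets at most $Cm^{D-1}$ of them.

\begin{lemma}
\label{lem:cancel}
If $E$ has level $j\le k$, $p$ is a polynomial of degree at most $d$, and $f$ is continuous on $E$, then
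\[
V_E(p)\le V_E(f)+C2^{(k-j)(D-1)}\sup_E|p-f|^s .
\]
\end{lemma}

\begin{proof}
Call a level-$k$ cube $Q\subset E$ \emph{regular} if each $\partial_ip$ is either the zero polynomial or has no zero on $Q$. Call $Q$ \emph{bad} if it meets $\partial E$ or meets a cube that is not regular. By the bound above, there are at most $C2^{(k-j)(D-1)}$ bad cubes.

A regular cube has a sign vector in $\{\pm1\}^D$, given by the signs of the $\partial_ip$, with $+1$ for the zero polynomial. Let $x_Q^+$ be its vertex in the direction of this vector, and $x_Q^-$ the opposite vertex. These points maximize and minimize $p$ on $Q$. For the other cubes, let $x_Q^+$ and $x_Q^-$ be any maximizer and minimizer. Let $\pi$ be the signed measure obtained by adding, for every $Q$, a mass $+1$ at $x_Q^+$ and a mass $-1$ at $x_Q^-$. Then
\[
V_E(p)=\int\Phi\circ p\,d\pi,\qquad V_E(f)\ge\int\Phi\circ f\,d\pi .
\]

Let $v$ be a vertex of a cube that is not bad. It lies in exactly $2^D$ subcubes of $E$. They are all regular, and they have the same sign vector because they share $v$. So $v=x_Q^+$ for exactly one of them and $v=x_Q^-$ for exactly one, which gives $\pi(\{v\})=0$. Away from such vertices, only bad cubes contribute to $\pi$. The total variation of $\pi$ is therefore at most twice the number of bad cubes. The lemma follows from $|\Phi\circ p-\Phi\circ f|\le|p-f|^s$.
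\end{proof}

For a cube $E$ of level $j$, let $p_E$ be the Taylor polynomial of $\eta$ of degree $d$ at its centre. By (H\"O),
\begin{equation}
\label{eq:taylor}
\sup_E|\eta-p_E|\le C2^{-j\beta}.
\end{equation}
Let $\Sigma_j$ be the sum of $V_E(p_E)$ over the cubes of level $j$. Lemma~\ref{lem:cancel} with $f=0$ gives $\Sigma_0\le C2^{k(D-1)}$. For $1\le j\le k$, apply the lemma in each cube of level $j$, taking $f$ to be the Taylor polynomial of its parent. Since $V_E(f)$ is additive over the children of $E$, we get
\[
\Sigma_j\le\Sigma_{j-1}+C2^{jD}2^{(k-j)(D-1)}2^{-j\beta s}.
\]
Consequently,
\[
\Sigma_k\le C2^{k(D-1)}\sum_{j=0}^k2^{j(1-\beta s)}\le C(k+1)2^{kD_s}.
\]

If a level-$k$ cube $Q$ meets $\{|\eta-\lambda|\le7\epsilon_k\}$, then by \eqref{eq:taylor} $\lambda$ is within $C2^{-k\beta}$ of the interval $p_Q(Q)$. The $\nu$-measure of such $\lambda$ is at most $V_Q(p_Q)+C2^{-k\beta s}$. The sum over $Q$ is at most $\Sigma_k+C2^{k(D-\beta s)}\le C(k+1)2^{kD_s}$. The same bound holds for $1-\eta$, and adding the two proves the proposition. \qed

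\section{Proofs of the Upper Bounds}
\label{app:upper}

Define the Borel functions
\[
A_s(\lambda)=\sum_{k\ge0}(k+1)^{-3}2^{-kD_s}N_k(\lambda),\qquad
B_s(\lambda)=\sup_{t>0}t^{-s}P_X(|q-\lambda|\le t).
\]
The function $A_0$ is bounded. For $s>0$, Proposition~\ref{prop:count} gives
\begin{equation}
\label{eq:integrable}
\int A_s\,d\nu\le C\qquad\text{for every $s$-Frostman measure $\nu$.}
\end{equation}

\subsection{Analysis of Algorithm 1}

\begin{lemma}
\label{lem:algorithm}
Let $n\ge2$, $s\in[0,1]$ and $A\ge1$. In the fixed-cost setting let $\lambda$ be the cost. In the bounded-rate setting let $\lambda=\lambda_\delta$, and assume that
\begin{equation}
\label{eq:detect}
P_X(q>\lambda+n^{-1/2})\le\delta-2/n .
\end{equation}
Suppose that $A_s(\lambda)\le A$ and that (MA) holds at $\lambda$. Then, with probability at least $1-1/n$,
\[
\cE_\lambda(\hat g)\le CC_0(A\log^4n/n)^{r(s,\alpha)}.
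\]
In the bounded-rate setting, for $n\ge C$, we also have $\delta-1/n\le a(\hat g)\le\delta$ on this event.
\end{lemma}

\begin{proof}
If round $0$ is not executed, then $n\le C$ and the bound is trivial. An executed round has $m_k\le n$, so $\epsilon_k\ge n^{-1/2}$ and $k+1\le C\log n$.

\emph{The good event.} By Hoeffding's inequality, conditionally on the past, an average computed in round $k$ differs from its mean by more than $2^{-k\beta}$ with probability at most $2n^{-4}$. There are at most $n$ averages. Interpolation reproduces polynomials of degree at most $d$, and its norm does not depend on the scale. So by \eqref{eq:taylor} we can fix $c_*=c_*(D,\beta,L)\ge1$ such that, when all averages are accurate,
\[
|\hat\eta_k-\eta|\le\epsilon_k\quad\text{and hence}\quad|\hat q_k-q|\le\epsilon_k\qquad\text{on all active cells.}
\]
In the bounded-rate setting we also use the Dvoretzky--Kiefer--Wolfowitz inequality \citep{Massart}. It bounds by $2\exp(-2mt^2)$ the probability that an empirical distribution function based on $m$ samples has uniform error above $t$. Apply it to $\hat q_k(X)$, conditionally on the past, with $t=1/(2n)$. It shows that $a(\hat g_k)\in[\delta-1/n,\delta]$ except with probability $2n^{-4}$. There are at most $n$ rounds, so all these events hold together with probability at least $1-4n^{-3}\ge1-1/n$. We work on their intersection.

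\emph{The thresholds.} We claim that $|\hat\lambda_k-\lambda|\le2\epsilon_k$ in every executed round. If this holds in round $i$, then at a point frozen in that round,
\begin{equation}
\label{eq:frozen}
|\hat q_i-\lambda|>2\epsilon_i,\qquad|q-\lambda|>\epsilon_i,\qquad\operatorname{sign}(\hat q_i-\lambda)=\operatorname{sign}(q-\lambda).
\end{equation}
The claim is trivial for a fixed cost. In the bounded-rate setting, assume it for all rounds before $k$. Using accuracy at active points and \eqref{eq:frozen} at the others, we get
\[
\{\hat q_k>\lambda+2\epsilon_k\}\subset\{q>\lambda+\epsilon_k\},\qquad
\{q>\lambda-\epsilon_k\}\subset\{\hat q_k>\lambda-2\epsilon_k\}.
\]
If $\hat\lambda_k>\lambda+2\epsilon_k$, the first inclusion and \eqref{eq:detect} give $a(\hat g_k)\le\delta-2/n$. If $\hat\lambda_k<\lambda-2\epsilon_k$, the second inclusion and the definition of $\lambda_\delta$ give $a(\hat g_k)>\delta$. Both are impossible, and the claim follows by induction.

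\emph{The risk.} Let $k$ be the last executed round. At a point frozen in a round $i\le k$, the claim and \eqref{eq:frozen} show that $\hat g_k$ abstains exactly when $q>\lambda$. If it predicts, then $q<1/2-\epsilon_i$, so it predicts the better label. Frozen points thus contribute nothing to $\cE_\lambda(\hat g)$, and we may assume $\cQ_{k+1}\ne\emptyset$.

At an active point, $\hat g_k$ minimizes the estimated costs $(\hat\eta_k,1-\hat\eta_k,\hat\lambda_k)$. Their errors are at most $(\epsilon_k,\epsilon_k,2\epsilon_k)$, so its action costs at most $3\epsilon_k$ more than the best one. The two smallest true costs are $q$ and $\lambda$, so a suboptimal action loses at least $|q-\lambda|$. Therefore
\begin{equation}
\label{eq:risk}
\cE_\lambda(\hat g)\le3\epsilon_kP_X(|q-\lambda|\le3\epsilon_k)\le C_0(3\epsilon_k)^{1+\alpha}.
\end{equation}

\emph{The depth.} A cell that is split in round $i$ contains a point with $|q-\lambda|\le7\epsilon_i$. Hence
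\[
n\overset{(a)}{<}C\sum_{i=0}^{k+1}m_i|\cQ_i|\overset{(b)}{\le}CA(k+1)^32^{k(2\beta+D_s)}\log n .
\]
Here \textbf{(a)} holds because round $k+1$ could not be paid for, and \textbf{(b)} uses $|\cQ_{i+1}|\le2^DN_i(\lambda)\le2^DA(i+1)^32^{iD_s}$. Thus $\epsilon_k\le C(A\log^4n/n)^{\beta/(2\beta+D_s)}$, and \eqref{eq:risk} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}

Let $\mathcal B_A=\{A_s>A\}\cup\{B_s>A\}$. Frostman's lemma \citep[Theorem~8.8]{Mattila} states that a Borel set $F$ of positive content carries an $s$-Frostman measure with $\nu(F)\ge c\,\cH^s_\infty(F)$. Together with \eqref{eq:integrable} and Markov's inequality, it gives $\cH_\infty^s(A_s>A)\le C/A$.

Each point of $\{B_s>A\}$ is the centre of a closed interval, of some radius $t\le1$, that contains $q(X)$ with probability greater than $At^s$. By the Vitali covering lemma there is a disjoint subfamily, with radii $t_i$, whose fivefold enlargements cover the set. Hence $\cH_\infty^s(B_s>A)\le\sum_i(10t_i)^s\le10/A$.

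For $\lambda\notin\mathcal B_A$, (MA) holds with exponent $s$ and constant $A$. Both bounds now follow from Lemma~\ref{lem:algorithm}, whose good event does not depend on the margin parameters. Finally, $\bigcap_A\mathcal B_A$ has content zero. \qed

\subsection{Proof of Theorem~\ref{thm:budget}}

Let $\nu$ be the law of $q(X)$. We have $\lambda_\delta\le u$ if and only if $\nu((u,\infty))\le\delta$. So $\lambda_\delta$ has law $\nu$ when $\delta$ is uniform on $(0,1)$.

Let $\alpha>0$ and $A\in\mathbb N$, and let $\nu_A$ be $1/A$ times the restriction of $\nu$ to $\{B_\alpha\le A\}$. An interval $I$ that meets this set at $\lambda$ lies in $[\lambda-|I|,\lambda+|I|]$, so $\nu_A(I)\le|I|^\alpha$. If $\alpha>1$, subdividing intervals shows that $\nu_A=0$, which proves the statement made after the theorem. If $\alpha\le1$, then \eqref{eq:integrable} shows that $A_\alpha$ is finite $\nu_A$-almost everywhere. Taking the union over $A$, we get $A_\alpha(\lambda_\delta)<\infty$ for almost every $\delta$ at which (MA) holds. For $\alpha=0$ this is automatic.

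The monotone function $\delta\mapsto\lambda_\delta$ has a finite derivative almost everywhere. At such a $\delta$ we have $\lambda_{\delta-2/n}\le\lambda_\delta+n^{-1/2}$ for large $n$, which gives \eqref{eq:detect}. Now apply Lemma~\ref{lem:algorithm} with $s=\alpha$. By \eqref{eq:lagrange}, $R(\hat g)-R(g^*_\delta)\le\cE_{\lambda_\delta}(\hat g)+1/n$. The last term is absorbed because $r(\alpha)\le1$. \qed

\section{Proofs of the Lower Bounds}

\subsection{The construction and proof of Lemma~\ref{lem:family}}
\label{app:construction}

\paragraph{Choose the costs.}
Put $\theta_j=2^{-j/s}$ if $s>0$, and $\theta_j=2^{-j^2}$ if $s=0$. For a constant $\kappa\in(0,1/24]$ to be fixed later, let $t_j=\kappa(1+1/j)\theta_j$ for $j\ge1$. Since $\theta_{j+1}\le\theta_j/2$, we have
\begin{equation}
\label{eq:gaps}
t_{j+1}\le\frac{t_j}2,\qquad t_1\le\kappa,\qquad\sum_{j\ge1}t_j\le2\kappa,\qquad t_j-\sum_{i>j}t_i\ge\frac{\kappa\theta_j}{j(j+1)} .
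\end{equation}
For $\omega\in\{\pm1\}^{\mathbb N}$, set $\Lambda(\omega)=\frac14+\sum_it_i\omega_i$. By \eqref{eq:gaps}, $\Lambda$ is strictly increasing in the lexicographic order. Let $K$ be its image, and let $\mu$ be the law of $\Lambda(\omega)$ for independent uniform signs.

The $j$-th region will have weight $w_j$, and will use the digits in a set $T_j$ together with a hidden $j$-th digit. We take
\[
T_j=\begin{cases}\mathbb N\setminus\{j\}&\text{if }\alpha=s,\\ \{1,\dots,j+2\}\setminus\{j\}&\text{if }\alpha>s,\end{cases}
\qquad\rho_j=\frac{\kappa\theta_{j+3}}{(j+4)^2},\qquad w_j\propto j^{-4}\rho_j^{\alpha-s},\qquad\sum_jw_j=1 .
\]

\paragraph{Choose the regions.}
Write $x=(u,y)\in[0,1]\times[0,1]^{D-1}$. Choose disjoint cubes $W_j\subset[0,1]^{D-1}$ of side $1/(2j^2)$; this is possible because the sides sum to less than $1$. Divide $W_j$ into a family $\cS_j$ of $\ell_j^{D-1}$ equal subcubes, where
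\[
\ell_j=\big\lceil j^{-4-2/\beta}\theta_j^{-1/\beta}\big\rceil .
\]
Fix a smooth function $\phi:\mathbb R^{D-1}\to[-1,1]$, supported in the open unit cube, and points $y^\pm$ with $\phi(y^\pm)=\pm1$. For $S\in\cS_j$, let $\phi_S$ and $y_S^\pm$ be their copies rescaled to $S$. All the functions $\phi_S$ have disjoint supports.

\paragraph{Define the profile.}
We next define a function $\eta_0$ and maps $U_j:\{\pm1\}^{\mathbb N}\to[0,1]$ such that $|\eta_0-\frac14|\le2\kappa$ and
\begin{equation}
\label{eq:profile}
\eta_0\big(U_j(\xi),y_S^\pm\big)=\frac14+\sum_{i\in T_j}t_i\xi_i\qquad\text{for all $\xi$ and all }S\in\cS_j .
\end{equation}
We also define a finite family $\cI_j$ of disjoint intervals covering the range of $U_j$. Each $I\in\cI_j$ comes with a smooth function $\chi_I:[0,1]\to[0,1]$ that equals $1$ on $I$, and for fixed $j$ these functions have disjoint supports.

\emph{Case 1: $\beta s\ge1$.} Take
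\[
\eta_0(u,y)=\frac14+4\kappa\Big(u-\frac12\Big),\qquad U_j(\xi)=\frac12+\frac1{4\kappa}\sum_{i\in T_j}t_i\xi_i,\qquad\cI_j=\{[0,1]\},\qquad\chi_{[0,1]}=1 .
\]

\emph{Case 2: $\beta s<1$.} For every $j$, take
\[
U_j(\xi)=U(\xi)=\frac12+\frac14\sum_i\Big(1+\frac1i\Big)2^{-i}\xi_i .
\]
An \emph{interval of generation $k$} is the convex hull of the values of $U$ with $\xi_1,\dots,\xi_k$ fixed. As in \eqref{eq:gaps}, the $2^k$ intervals of generation $k$ are at least $2^{-k-1}/(k(k+1))$ apart. We can therefore choose cutoffs $\chi_I$ for them, equal to $1$ on $I$ and with disjoint supports within each generation, such that
\[
|\chi_I^{(m)}|\le C(k^22^k)^m\qquad\text{for }m\le d+1 .
\]
Let $\zeta_k$ be the sum of $\pm\chi_I$ over generation $k$, where the sign is the $k$-th digit of $I$. Then $|\zeta_k|\le1$ and $\zeta_k(U(\xi))=\xi_k$. Put
\[
\eta_0(u,y)=\frac14+\sum_{i\ge1}t_i\zeta_i(u)\psi_i(y),\qquad
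\psi_i=1-\sum_{j:\,i\notin T_j}\ \sum_{S\in\cS_j}\phi_S^2 .
\]
Only indices $j\le i$ occur in $\psi_i$, and $0\le\psi_i\le1$. For $S\in\cS_j$, the value $\psi_i(y_S^\pm)$ is $1$ if $i\in T_j$ and $0$ otherwise. This gives \eqref{eq:profile}. Finally, let $\cI_j$ consist of the intervals of generation
\[
k_j=\max\{j+2,\lfloor\log_2\ell_j\rfloor\}.
\]
Because $\beta s<1$, we have $\ell_j/2^j\to\infty$. Hence $c\ell_j\le2^{k_j}\le C\ell_j$ and $k_j\le Cj^2$.

\paragraph{Define the regression functions.}
Let $\sigma=(\sigma_{I,S})$ be a family of signs indexed by $\bigcup_j\cI_j\times\cS_j$. In both cases, set
\begin{equation}
\label{eq:eta}
\eta_\sigma(u,y)=\eta_0(u,y)+\sum_{j\ge1}t_j\sum_{I\in\cI_j}\sum_{S\in\cS_j}\sigma_{I,S}\,\chi_I(u)\phi_S(y).
\end{equation}

\paragraph{Define the marginal.}
Draw an index $J$ with $\pr(J=j)=w_j$, and then a uniform cube $S\in\cS_J$. Independently, draw uniform signs $e,\xi_1,\xi_2,\dots$. Let $P_X$ be the law of $X=(U_J(\xi),y_S^e)$. It does not depend on $\sigma$. If $I\in\cI_J$ is the interval containing $U_J(\xi)$, then \eqref{eq:profile} and \eqref{eq:eta} give
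\begin{equation}
\label{eq:digits}
\eta_\sigma(X)=\frac14+\sum_{i\in T_J}t_i\xi_i+t_J\,e\,\sigma_{I,S}.
\end{equation}
For any fixed $\sigma$, the product $e\,\sigma_{I,S}$ is a uniform sign independent of $(J,S,\xi)$.

\begin{proof}[Proof of Lemma~\ref{lem:family}]
(i) At each point, at most one term of the triple sum in \eqref{eq:eta} is nonzero. So $|\eta_\sigma-\frac14|\le3\kappa\le\frac18$. This remains true if some of the signs are replaced by $0$.

Let $H_j=j^{-2/\beta}\theta_j^{-1/\beta}$. This sequence is bounded below, eventually increasing, and comparable to $j^4\ell_j$. Apart from an affine term, $\eta_\sigma$ is a series $\sum_jt_jG_j$. Here $G_j$ is the inner double sum in \eqref{eq:eta}, plus $\zeta_j\psi_j$ in Case~2. It involves only cutoffs of generation at most $k_j$, and functions $\phi_S$ with $S\in\cS_i$ for $i\le j$. By disjointness of supports and the Leibniz rule, its derivatives of order $m\le d+1$ are bounded by $CH_j^m$, with $C$ independent of $\kappa$ and $\sigma$. Between points at distance $h$, a derivative of order $d$ therefore changes by at most
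\[
C\min\{H_j^d,H_j^{d+1}h\}\le CH_j^\beta h^{\beta-d}.
\]
Since $t_jH_j^\beta\le2\kappa j^{-2}$, the series converges in $C^d$, and $\eta_\sigma$ satisfies (H\"O) with constant $C\kappa$. We now fix $\kappa$ so that $C\kappa\le L$.

(ii) This is trivial for $s=0$, so let $s>0$. The $2^j$ pieces of $K$ obtained by fixing $j$ digits each have mass $2^{-j}$. Their convex hulls are disjoint and have length at least $2t_{j+1}$. An interval $I$ with $t_{j+2}<|I|\le t_{j+1}$ meets at most two of them, so
\[
\mu(I)\le2^{1-j}=8\theta_{j+2}^s\le C|I|^s .
\]
For $|I|>t_1$ the bound is trivial.

(iv) This follows from \eqref{eq:digits} and the sentence after it.

(iii) By (i), $q=\eta_\sigma$. If $\alpha=s$, use (ii) and (iv). Let $\alpha>s$, and condition on $J=j$. Then $\eta_\sigma(X)$ has the law of $\frac14+\sum_{i\le j+2}t_i\xi_i$. Compare the digit string $(\xi_1,\dots,\xi_{j+2},0,0,\dots)$ with that of any point of $K$. They first differ at an index at most $j+3$, so by \eqref{eq:gaps} the truncated sum is at distance at least $\rho_j$ from $K$. It is also within $2t_{j+3}\le Cj^2\rho_j$ of $\Lambda(\xi)$. Hence, for $\lambda\in K$,
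\[
P_X(|\eta_\sigma-\lambda|\le t)\le\sum_{j:\,\rho_j\le t}w_j\,\mu\big([\lambda-Cj^2t,\lambda+Cj^2t]\big)
\le C\sum_{j:\,\rho_j\le t}j^{-2}\rho_j^{\alpha-s}t^s\le Ct^\alpha.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Let $\Pi$ be the law under which the $\sigma_{I,S}$ are independent uniform signs. For $\lambda=\Lambda(\omega)$, call an index $j$ \emph{good} if $(\omega_j,\omega_{j+1},\omega_{j+2})=(+1,-1,+1)$. Define
\[
b_j=w_j2^{-j-2},\qquad\gamma_j=\frac{b_jt_{j+1}}4,\qquad
M_j=\begin{cases}\ell_j^{D-1}&\text{in Case 1},\\ \ell_j^{D-1}2^{k_j-j-2}&\text{in Case 2}.\end{cases}
\]
We first prove a lower bound at one scale.

\begin{lemma}
\label{lem:scale}
Let $j$ be good for $\lambda\in K$. Put $n_j=M_j/(160t_j^2)$; for a passive learner in Case~2, put $n_j=M_j/(160t_j^2b_j)$ instead. If $\sigma\sim\Pi$ and the learner uses $n\le n_j$ labels, then, jointly over $\sigma$ and the run,
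\[
\pr\big(\cE_\lambda(\hat g)<\gamma_j\big)\le\exp(-M_j/32).
\]
\end{lemma}

\begin{proof}
\emph{A small risk requires guessing the signs.} In the definition of $P_X$, let $\Gamma$ be the event that $J=j$, that $\xi_i=\omega_i$ for $i<j$, and that $\xi_j=\xi_{j+1}=\xi_{j+2}=+1$. It has probability $b_j$. Given $\Gamma$, the pair $(I,S)$ is uniform on a set $Z$ of $M_j$ pairs. On $\Gamma$, \eqref{eq:digits} gives
\[
\eta_\sigma(X)-\lambda=t_j(e\,\sigma_{I,S}-1)+2t_{j+1}+\vartheta,\qquad|\vartheta|\le2\sum_{i>j+2}t_i\le t_{j+1}.
\]
This is at least $t_{j+1}$ when $e\,\sigma_{I,S}=1$. Since $t_j\ge2t_{j+1}$, it is at most $-t_{j+1}$ when $e\,\sigma_{I,S}=-1$. Recall that $\eta_\sigma<1/2$. In the first case either prediction loses at least $t_{j+1}$, and in the second case abstention does. So on $\Gamma$, the excess cost of any classifier $g$ at $X$ is at least
\[
\tfrac12t_{j+1}\big(1-e\,\sigma_{I,S}(2g_\Delta(X)-1)\big).
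\]
For $z\in Z$, let $v_z(g)=\mathbb E[e(2g_\Delta(X)-1)\mid\Gamma,(I,S)=z]$. This number lies in $[-1,1]$ and is a function of $g$ alone. The excess cost is nonnegative everywhere, so
\[
\cE_\lambda(g)\ge\frac{b_jt_{j+1}}2\Big(1-\frac1{M_j}\sum_{z\in Z}\sigma_zv_z(g)\Big).
\]
Thus $\cE_\lambda(\hat g)<\gamma_j$ implies the event $\Xi=\{\sum_{z\in Z}\sigma_zv_z(\hat g)>M_j/2\}$.

\emph{The signs cannot be guessed.} Let $\sigma'$ be $\sigma$ with its coordinates in $Z$ replaced by $0$. Let $\mathbb Q$ be the joint law of $\sigma$ and the run when $\sigma\sim\Pi$ but the labels are generated by $\eta_{\sigma'}$. Under $\mathbb Q$, the output $\hat g$ is independent of $(\sigma_z)_{z\in Z}$. Hoeffding's inequality then gives $\mathbb Q(\Xi)\le\exp(-M_j/8)$.

The learner follows the same rule under $\pr$ and $\mathbb Q$, so $d\pr/d\mathbb Q$ is the product of the likelihood ratios of the labels. Given $\sigma$, the past and the query $x$, the second moment of one factor under $\mathbb Q$ is
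\[
1+\frac{(\eta_\sigma(x)-\eta_{\sigma'}(x))^2}{\eta_{\sigma'}(x)(1-\eta_{\sigma'}(x))}\le1+10t_j^2\,\mathbf 1\{\eta_\sigma(x)\ne\eta_{\sigma'}(x)\},
\]
because $|\eta_\sigma-\eta_{\sigma'}|\le t_j$ and $\eta_{\sigma'}\in[1/8,3/8]$. Hence $\mathbb E_{\mathbb Q}(d\pr/d\mathbb Q)^2\le\exp(10nt_j^2)$. In Case~2 we have $P_X(\eta_\sigma\ne\eta_{\sigma'})=b_j$, so for a passive learner the bound improves to $\exp(10nt_j^2b_j)$. In either situation it is at most $\exp(M_j/16)$. By the Cauchy--Schwarz inequality,
\[
\pr(\Xi)\le\exp(M_j/32)\exp(-M_j/16)=\exp(-M_j/32).\qedhere
\]
\end{proof}

Call $\lambda\in K$ \emph{typical} if, for all large $j$, the interval $[j,j+48\log j]$ contains a good index. Under $\mu$, the probability that none of $\lceil16\log j\rceil$ disjoint triples of digits is good is at most $(7/8)^{16\log j}\le j^{-2}$. By the Borel--Cantelli lemma, $\mu$-almost every $\lambda$ is typical.

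\begin{lemma}
\label{lem:allscales}
Fix a typical $\lambda$ and, for each $n$, a learner that uses at most $n$ labels. For $\Pi$-almost every $\sigma$, \eqref{eq:lower} holds for all large $n$. For passive learners in Case~2, it holds with the passive exponent of Theorem~\ref{thm:lower}.
\end{lemma}

\begin{proof}
Write $f_j\doteq f'_j$ if, for large $j$, $|\log(f_j/f'_j)|$ is at most $C\log j$ when $s>0$, and at most $Cj\log j$ when $s=0$. Then $2^{-j}\doteq\theta_j^s$, and $\theta_{j'}\doteq\theta_j$ whenever $|j-j'|\le C\log j$. In both cases of the construction, the definitions give
\begin{equation}
\label{eq:orders}
b_j\doteq\theta_j^\alpha,\qquad\gamma_j\doteq\theta_j^{1+\alpha},\qquad M_j\doteq\theta_j^{-D_s/\beta},\qquad n_j\doteq\theta_j^{-(2\beta+D_s)/\beta}.
\end{equation}

Let $j=j(n)$ be the least good index with $n_j\ge n$. It tends to infinity with $n$. The preceding good index $j'$ satisfies $n_{j'}<n$. Since $\lambda$ is typical, $j-j'\le49\log j$ for large $n$. Hence $n\doteq n_j$. It follows that $j$ is of order $\log n$ if $s>0$, and of order $\sqrt{\log n}$ if $s=0$. By \eqref{eq:orders}, for large $n$,
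\[
\gamma_{j(n)}\ge n^{-r(s,\alpha)}/\tau_n,\qquad M_{j(n)}\ge n^c,
\]
with constants that do not depend on $\lambda$. The second bound uses $D_s\ge1$.

By Lemma~\ref{lem:scale} and Markov's inequality, the set of $\sigma$ for which \eqref{eq:lower} fails at $n$ has $\Pi$-measure at most $n\exp(-n^c/32)$. This is summable in $n$, and the Borel--Cantelli lemma applies.

For passive learners, the last relation in \eqref{eq:orders} becomes $n_j\doteq\theta_j^{-(2\beta+D_s+\alpha\beta)/\beta}$, and the rest is unchanged.
\end{proof}

To prove Theorem~\ref{thm:lower}, apply Lemma~\ref{lem:allscales}, for each typical $\lambda$, to the algorithm with input $\lambda$. The set of pairs $(\sigma,\lambda)$ for which \eqref{eq:lower} holds for all large $n$ is Borel, and it has full $\Pi\otimes\mu$ measure. By Fubini's theorem, $\Pi$-almost every $\sigma$ has the required property. \qed

\subsection{Proofs of Corollaries~\ref{cor:spectrum} and~\ref{cor:budget}}
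\label{app:corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:spectrum}]
The upper bounds are trivial for $s=1$. Otherwise, let $s<s'\le1$. Then $r(s')>r(s)$, and $r(s',\alpha)>r(s,\alpha)$ if $\beta s<1$. By Theorem~\ref{thm:fixed}, the sets in question are $\cH^{s'}$-null for Algorithm~1. So their dimension is at most $s$.

The lower bounds are trivial for $s=0$. For $s>0$, apply Theorem~\ref{thm:lower}, with $\alpha=s$ for the first statement. Together with Lemma~\ref{lem:family}(iii), it shows that the set in question has full $\mu$-measure. By Lemma~\ref{lem:family}(ii), its dimension is at least $s$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:budget}]
By Lemma~\ref{lem:family}(i) and (iv), $q(X)$ has law $\mu$ for every $\sigma$. So $\lambda_\delta$ lies in $K$ and does not depend on $\sigma$, and (MA) holds at it. It has law $\mu$ when $\delta$ is uniform, so it is typical for almost every $\delta$.

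For each such $\delta$, apply Lemma~\ref{lem:allscales} with $\lambda=\lambda_\delta$ to the algorithm with input $\delta$. By Fubini's theorem there is one $\sigma$ such that \eqref{eq:lower} holds at $\lambda_\delta$ for almost every $\delta$ and all large $n$. If $\hat g$ is feasible, then \eqref{eq:lagrange} gives $R(\hat g)-R(g^*_\delta)\ge\cE_{\lambda_\delta}(\hat g)$, and the result follows.
\end{proof}

\end{document}
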